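# Which Divergences Can Represent the Knowledge of Probabilistic Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

Prototype methods such as DRPR represent a class by the mean of its embedded examples and predict with a softmax of Bregman divergences to these means. The choice of divergence is usually treated as a convenience. We show that it determines what can be represented, and we classify all divergences. If the ratio $D(u,v)/D(v,u)$ is unbounded, every matrix of positive soft predictions can be reproduced exactly. If it is bounded, there are $k$-class teachers on which the KL error is $\log k-O(\log\log k)$ in every dimension, essentially the error of ignoring the input. This remains true if the divergence is learned subject to a bound on the ratio. For the squared Euclidean distance, the worst-case error is $\log k-\log\log k+O(1)$.

## 1 INTRODUCTION

Law et al. (2019) summarize a trained classifier, the *teacher*, by embedding the examples so that a soft clustering of the embedding, the *student*, returns the teacher's probabilities. Their algorithm, DRPR, ties each cluster centre to the teacher-weighted mean of the embedded examples. Tying is what makes the student a clustering and not an arbitrary softmax layer. Nearest-class-mean classifiers and prototypical networks use it too. DRPR accepts any regular Bregman divergence, and its authors use the squared Euclidean distance.

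Their statistical guarantee compares the learned student with the best student in the class, but leaves the error of that best student unexamined. One might expect this error to vanish when the dimension and the encoder are unrestricted, as it does for a softmax layer. We determine exactly when it does.

**Approach:** We measure a divergence by its *asymmetry*, the supremum of $D(u,v)/D(v,u)$. When this is infinite, we show that sums of copies of $D$ contain every finite configuration of the KL divergence. When it is finite, we show that averaging over an expander contracts $D$, which forces the class means of a suitable teacher to collapse.

**Contributions:** (1) We prove that the worst-case error of a Bregman divergence is either $0$ or $(1-o(1))\log k$, according to whether its asymmetry is infinite or finite. (2) We extend the lower bound to learned divergences. (3) We find the Euclidean worst case up to an additive constant, and locate the transition for coordinatewise divergences at asymmetry $(\log k)^{1+o(1)}$. (4) We construct one divergence on $\mathbb R^d$ for which tying costs nothing in dimension $d$.

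## 2 REPRESENTING A TEACHER WITH TIED CENTRES

Section 2.1 defines the model and Section 2.2 states the main results. Proofs are in Appendix A. Logarithms are natural, and the constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

### 2.1 TEACHERS, STUDENTS AND DIVERGENCES

**Teacher:** A teacher consists of a finite set $\mathcal X$ of examples with probabilities $\nu_x>0$, and a distribution $\phi(x;\cdot)$ over the classes for each $x$. Let $X\sim\nu$ and $C\sim\phi(X;\cdot)$. We write $\pi_c=\mathbb P(C=c)$, assumed positive, and $P_c$ for the law of $X$ given $C=c$. Put $r(x,c)=\phi(x;c)/\pi_c$. The teacher's *knowledge* is the mutual information $I=\mathbb E\log r(X,C)$. The teacher is *positive* if every $\phi(x;c)>0$.

**Divergence:** A *generator* is a differentiable, strictly convex function $F:\mathbb R^m\to\mathbb R$. Its divergence and asymmetry are

$$D_F(u,v)=F(u)-F(v)-\langle\nabla F(v),u-v\rangle,\qquad \kappa(F)=\sup_{u\ne v}\frac{D_F(u,v)}{D_F(v,u)}.$$

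The asymmetry is finite for quadratics, for $|u|^p$ with $p>1$, and for strongly convex functions with Lipschitz gradient. It is infinite for $e^u$, $\log\cosh u$ and $\sqrt{1+u^2}$.

**Student:** A generator $F$ and an arbitrary map $g:\mathcal X\to\mathbb R^m$ define the *tied student*

$$\mu_c=\mathbb E[g(X)\mid C=c],\qquad \psi(x;c)=\frac{\pi_c\,e^{-D_F(g(x),\mu_c)}}{\sum_b\pi_b\,e^{-D_F(g(x),\mu_b)}}.\tag{1}$$

This is the prediction in Algorithm 1 of Law et al. (2019). Its *error* and *gain* are

$$\Delta=\mathbb E\,\mathsf{KL}\big(\phi(X;\cdot)\,\|\,\psi(X;\cdot)\big),\qquad G=I-\Delta=\mathbb E\log\frac{\psi(X;C)}{\pi_C}.$$

A constant embedding has gain $0$. A *free student* of dimension $d$ has $\psi(x;c)\propto\pi_ce^{\ell_c(g(x))}$, where the $\ell_c$ are arbitrary affine functions on $\mathbb R^d$. A tied student is the special case in which $\ell_c$ is the tangent plane of $F$ at $\mu_c$.

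**Unrestricted dimension:** A tied student *built from $F$* uses a generator $\sum_{j=1}^N\tau_jF(u_j)$ on $(\mathbb R^m)^N$, with any $N$ and any weights $\tau_j>0$. For $F(u)=u^2$, these are the Euclidean students of all dimensions. Define

$$\mathcal E_F(k)=\sup_{\text{teachers with at most }k\text{ classes}}\ \ \inf_{\text{tied students built from }F}\ \Delta .$$

Ignoring the input shows that $\mathcal E_F(k)\le\log k$.

### 2.2 THE DICHOTOMY

**Theorem 1.** *Let $F$ be a generator on $\mathbb R^m$.*

*Part I) Suppose $\kappa(F)=\infty$. Then $\mathcal E_F(k)=0$ for all $k$, and every positive teacher is reproduced exactly by a tied student built from $F$. If the teacher is positive and the $P_c$ are linearly independent, then $k$ copies of $F$ with equal weights suffice.*

*Part II) Suppose $\kappa(F)=\kappa<\infty$. For every $k\ge4$ there is a teacher with at most $k$ classes and*

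$$I\ \ge\ \log k-\log m-O\big(\kappa\log(\kappa\log k)\big)$$

*on which every tied student built from $F$ has gain at most $1/\log k$. In particular, $\mathcal E_F(k)\ge\log k-O_F(\log\log k)$.*

So $\sqrt{1+u^2}$ represents every positive teacher, while $u^2$ can lose almost all of a teacher's knowledge. No generator lies in between. An exact representation is a fixed point of the EM algorithm for Bregman soft clustering. The count $k$ is nearly optimal for scalar generators, because a generic teacher with at least $k$ examples needs $k-1$ dimensions even with a free student.

**Inter-class distances:** In an exact representation, $\log(P_a(x)/P_b(x))=D(g(x),\mu_b)-D(g(x),\mu_a)$. Averaging over $P_a$ gives

$$D(\mu_a,\mu_b)=\mathsf{KL}(P_a\|P_b).\tag{2}$$

The inter-class divergences in Part I are therefore intrinsic to the teacher. Equation (2) also shows that a symmetric divergence cannot always be exact, though it gives no indication of how large the error can be.

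**Learned divergences:** The obstruction persists when the generator is chosen after seeing the teacher and has no product structure.

**Theorem 2.** *Let $1\le\kappa<\infty$. For infinitely many $k$ there is a $k$-class teacher with $I\ge\log k-O_\kappa(\log\log k)$ such that:*

*(a) every tied student, in any dimension and with any generator of asymmetry at most $\kappa$, has gain at most $1/\log k$;*

*(b) free students of dimension $(\log k)^{O_\kappa(1)}$ have arbitrarily small error.*

These teachers have a simple form. Each example is usually given one of several overlapping tags, and is occasionally given a label of its own.

## 3 RELATED WORK

**Prototypes:** Banerjee et al. (2005) developed Bregman soft clustering. Mensink et al. (2012) and Snell et al. (2017) learn representations for class-mean classifiers, and the latter justify class means through Bregman divergences. Avidan et al. (2026) measure an empirical gap between centroid and linear readouts. Theorem 1 can be read as deciding a soft, fixed-point version of Kleinberg's (2002) richness property. We know of no earlier classification of this kind.

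**Dimensionality reduction:** The softmax bottleneck (Yang et al., 2018) is an obstruction of rank. Zucchet et al. (2026) determine the dimension needed for sparse targets using neighbourly polytopes, and Theorem 2(b) uses the same classical construction. Li et al. (2026) bound the error of inner-product scores by a spectral tail. The errors in these works disappear in high dimension, whereas ours does not.

**Asymmetry and Banach spaces:** Abdullah & Venkatasubramanian (2015) show that asymmetry makes Bregman nearest-neighbour search harder. Forzani & Maldonado (2004) relate bounded asymmetry to the engulfing property, and growth estimates such as (5) below belong to that theory. Theorem 1 is modelled on the alternative that a Banach space either contains $\ell_1^n$ uniformly or has nontrivial type (Maurey & Pisier, 1976). Here KL takes the role of $\ell_1$. Theorem 2 uses super-expanders (Lafforgue, 2008; Mendel & Naor, 2014).

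## 4 QUANTITATIVE RESULTS

### 4.1 THE SQUARED EUCLIDEAN DISTANCE

For the divergence used in practice, we also determine the second-order term.

**Theorem 3.** *For $F(u)=u^2$ and $k\ge4$, we have $\mathcal E_F(k)=\log k-\log\log k+O(1)$.*

### 4.2 THE AMOUNT OF ASYMMETRY NEEDED

**Theorem 4.** *Let $k\ge4$ and $0<\alpha\le1/\log k$. Then $F(u)=|u|^{1+\alpha}$ satisfies $\kappa(F)\le16/\alpha$ and $\mathcal E_F(k)=O(1+\alpha\log^2k)$.*

Thus an asymmetry budget $\omega(\log k)$ permits worst-case error $o(\log k)$. By Theorem 1, every scalar generator with asymmetry $o(\log k/\log\log k)$ has worst-case error $(1-o(1))\log k$.

### 4.3 TYING WITHOUT EXTRA DIMENSIONS

**Theorem 5.** *For each $d$ there is a generator $F_*$ on $\mathbb R^d$ with the following property. For every positive teacher, the infimum of $\Delta$ over tied students with generators $\tau F_*$, $\tau>0$, equals its infimum over free students of dimension $d$.*

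The cost of tying can therefore be removed entirely by changing the divergence, even in the plane.

## 5 CONCLUSION

Class-mean prototypes can approximate every teacher exactly when their divergence has unbounded asymmetry. Otherwise they can lose nearly all of a teacher's knowledge, whatever the dimension. These results concern representation in the worst case, and they do not show that gradient descent finds the students we construct. Two questions remain open: whether the $\log\log k$ gap in Section 4.2 can be closed, and whether a simple generator has an approximate form of the property in Theorem 5.

## REFERENCES

- A. Abdullah and S. Venkatasubramanian. A directed isoperimetric inequality with application to Bregman near neighbor lower bounds. *STOC*, 2015.
- Y. Avidan, D. D. Lee and H. Sompolinsky. Sparse prototype code underlies classification and prediction across modalities. arXiv:2608.15632, 2026.
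- A. Banerjee, S. Merugu, I. Dhillon and J. Ghosh. Clustering with Bregman divergences. *JMLR*, 2005.
- M. M. Day. Some more uniformly convex spaces. *Bull. AMS*, 1941.
- L. Forzani and D. Maldonado. Properties of the solutions to the Monge–Ampère equation. *Nonlinear Analysis*, 2004.
- J. Kleinberg. An impossibility theorem for clustering. *NIPS*, 2002.
- V. Lafforgue. Un renforcement de la propriété (T). *Duke Math. J.*, 2008.
- M. T. Law, J. Snell, A. Farahmand, R. Urtasun and R. S. Zemel. Dimensionality reduction for representing the knowledge of probabilistic models. *ICLR*, 2019.
- Y. Li, Z. Zhang, Y. Ying and D.-X. Zhou. Approximation in contrastive representation learning. arXiv:2610.15388, 2026.
- A. Marcus, D. Spielman and N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *SIAM J. Comput.*, 2018.
- B. Maurey and G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.*, 1976.
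- M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS*, 2014.
- T. Mensink, J. Verbeek, F. Perronnin and G. Csurka. Metric learning for large scale image classification. *ECCV*, 2012.
- T. O'Neil. A measure with a large set of tangent measures. *Proc. AMS*, 1995.
- R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
- J. Snell, K. Swersky and R. Zemel. Prototypical networks for few-shot learning. *NIPS*, 2017.
- Z. Yang, Z. Dai, R. Salakhutdinov and W. Cohen. Breaking the softmax bottleneck. *ICLR*, 2018.
- N. Zucchet, H. D. Lee and S. Linderman. Language models suffer from a curse of ambiguity. arXiv:2608.15448, 2026.

## A THEORETICAL ANALYSIS

We first prove Theorems 1 and 2, using tools developed in Sections A.1 and A.2. Section A.3 proves the remaining theorems. Quoted results are collected in Appendix B.

Two facts are used throughout. Adding an affine function to a generator leaves its divergence unchanged. Also, if $A$ is affine, then $D_{F\circ A}(u,v)=D_F(Au,Av)$ and $A$ commutes with means, so $(F\circ A,g)$ and $(F,A\circ g)$ define the same student.

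*Proof of Theorem 1.* **Part I.** Let the teacher be positive. Apply Proposition 6 to the finitely many values $r(x,c)$, and let $f$ be the resulting function, including its affine correction. On $\mathbb R^{\mathcal X}$, with standard basis $(e_x)$, take

$$\hat F(z)=\sum_y\nu_yf(z_y),\qquad g(x)=e_x/\nu_x .$$

By the two facts above, this student is built from $F$. Its centres are $\mu_c=r(\cdot,c)$. At each value $r=r(y,c)$, the tangent line of $f$ is $z\mapsto z(1+\log r)-r$. Since $\sum_y\nu_yr(y,c)=1$, the tangent plane of $\hat F$ at $\mu_c$ takes the value $\log r(x,c)$ at $g(x)$. Hence $\psi=\phi$.

For a general teacher, take $g(x)=(1-\varepsilon)e_x/\nu_x+\varepsilon\mathbf 1$. The centres are $r_\varepsilon(\cdot,c)$, where $r_\varepsilon=(1-\varepsilon)r+\varepsilon>0$. Applying Proposition 6 to these values gives the logits

$$(1-\varepsilon)\log r_\varepsilon(x,c)+\varepsilon\sum_y\nu_y\log r_\varepsilon(y,c).$$

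As $\varepsilon\to0$, we get $\psi\to\phi$ and so $\Delta\to0$. The claim about $k$ copies is Proposition 8.

**Part II: the teacher.** Let $0<\gamma\le1/4$. Let $P$ be a doubly stochastic $n\times n$ matrix with at most $h$ nonzero entries in each row and column. Take $n$ equally likely examples and $2n$ classes. Example $x$ receives its own *private* class with probability $\gamma$, and the *shared* class $c\in\{1,\dots,n\}$ with probability $(1-\gamma)P(c,x)$. Each class is compatible with at most $h$ examples, so

$$I\ge\log n-\log h .$$

The private centres are $g(x)$ and the shared centres are $(Pg)(c)$.

**Part II: bounding the gain.** Let $D$ be the student's divergence, with asymmetry at most $\kappa$. Put $\bar g=\mathbb Eg(X)$ and

$$V=\mathbb ED(g(X),\bar g),\qquad W=\mathbb ED(g(X),\mu_C),\qquad B=\mathbb ED(\mu_C,\bar g).$$

Expanding the definitions gives $V=W+B$, and $\mathbb ED(g(X),u)=V+D(\bar g,u)$ for each fixed $u$. By (1),

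$$G=-W-\mathbb E\log\sum_c\pi_ce^{-D(g(X),\mu_c)} .$$

Keeping only the private class of $X$ in the sum gives $G\le\log(n/\gamma)-W$. Jensen's inequality gives

$$G\le-W+V+\mathbb ED(\bar g,\mu_C)\le(1+\kappa)B.$$

Suppose that $P$ contracts $D$, in the sense that

$$\frac1n\sum_cD\big((Pg)(c),\bar g\big)\le\gamma V.\tag{3}$$

Then $B\le2\gamma(W+B)$, so $B\le4\gamma W$. If $G>0$, the first bound on $G$ gives $W\le\log(n/\gamma)$. In all cases, therefore,

$$G\le4\gamma(1+\kappa)\log(n/\gamma).\tag{4}$$

**Part II: choosing $P$.** Take $n=\lfloor k/2\rfloor$ and $\gamma=(\kappa\log k)^{-c_1}$. For a large absolute constant $c_1$, the bound (4) is at most $1/\log k$.

Let $\delta$ be as in Proposition 10, and take $P$ from Fact B1 with $h=\lceil4m/\delta^2\rceil$. By Facts B1 and B2, hypothesis (8) of that proposition holds for every norm on $\mathbb R^m$. So (3) holds for each copy of $F$, and hence for every weighted sum of copies. Such sums have asymmetry at most $\kappa$. Finally, $\log h\le\log m+O(\kappa\log(\kappa\log k))$. $\square$

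*Proof of Theorem 2.* By Lemma 9, the norms $\|\cdot\|_t$ that arise from generators of asymmetry at most $\kappa$, in all dimensions, have a common modulus of convexity. The graphs of Fact B4 satisfy its inequality for all these norms with one constant $\Gamma=\Gamma(\kappa)$. Otherwise the $\ell_2$-sum of a sequence of counterexamples, which is uniformly convex by Fact B3, would contradict Fact B4.

Fix one of these graphs, with $n$ vertices, and one of these norms. Let $f$ have mean zero and $\mathbb E\|f\|^2=1$. For independent uniform vertices $x,y$, Jensen's inequality gives $\mathbb E\|f(x)-f(y)\|^2\ge1$. Hence, as functions of a uniform oriented edge $(x,y)$, the vectors $f(x)$ and $f(y)$ have $L_2$-norm $1$ and distance at least $\Gamma^{-1/2}$. By Fact B3, their midpoint has norm at most some $\rho(\kappa)<1$. Averaging over $y$ given $x$ shows that the lazy random walk has norm at most $\rho$ on mean-zero functions.

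Let $P$ be the $j$-th power of this walk. It satisfies (8) with constant $2\rho^j$, and it has at most $h=4^j$ nonzero entries in each row and column. Take $k=2n$ and $\gamma$ as before. Then $j=O_\kappa(\log\log k)$ suffices for Proposition 10, and (4) proves (a).

For (b), number the classes $1,\dots,k$ and give class $c$ the weight vector $(c,c^2,\dots,c^{2h+2})$, with a bias that cancels its prior. Each example can then use any polynomial in $c$ of degree at most $2h+2$ as its logits. Let $S$ be the support of $\phi(x;\cdot)$, so that $|S|\le h+1$. Take the polynomial interpolating $\log\phi(x;\cdot)$ on $S$, subtract $T\prod_{b\in S}(c-b)^2$, and let $T\to\infty$. $\square$

### A.1 TOOLS FOR UNBOUNDED ASYMMETRY

The first proposition finds the KL divergence inside every divergence of unbounded asymmetry.

**Proposition 6.** *Let $\kappa(F)=\infty$ and $0<t_1<\dots<t_N$. There is a finite sum $f(t)=\sum_j\tau_jF(u_j+tv_j)$, with $\tau_j>0$, which after addition of an affine function has the same value and derivative as $t\log t$ at every $t_i$.*

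*Proof.* The case $N=1$ is trivial. For a differentiable convex $f:\mathbb R\to\mathbb R$, let $\omega_f=\mathrm df'$. This is a locally finite measure without atoms. Let $\mathcal W$ be the span of the functions $\mathbf 1_{[t_1,t_i]}(t)$ and $(t_i-t)\mathbf 1_{[t_1,t_i]}(t)$ for $2\le i\le N$. The functional $w\mapsto\int w\,\mathrm d\omega_f$ on $\mathcal W$ determines the values and derivatives of $f$ at the $t_i$, up to an affine function.

The restrictions of $F$ to parametrized lines generate a convex cone of such functionals. We must show that this cone contains $w\mapsto\int w(t)\,t^{-1}\mathrm dt$.

Suppose it does not. Finite-dimensional separation gives a nonzero $w\in\mathcal W$ with

$$\int w(t)\,t^{-1}\mathrm dt\le0,\qquad\int w\,\mathrm d\omega_f\ge0\quad\text{for every line restriction }f .$$

Let $\hat w(s)=\int w(t)e^{-st}\mathrm dt$. The first integral equals $\int_0^\infty\hat w(s)\,\mathrm ds$. Since $\hat w$ is continuous and not identically zero on $(0,\infty)$, we have $\hat w(s)<0$ for some $s>0$.

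Line restrictions are closed under affine changes of parameter, so we may rescale $w$ to make $s=1$. The function $w$ is then bounded and supported in some $[0,L]$ with $L\ge1$. For each $\omega=\omega_f$, it satisfies

$$\int w(\beta(t-y))\,\mathrm d\omega(t)\ge0\qquad(y\in\mathbb R,\ \beta>0).$$

Fix $a<b$ and integrate this inequality against $\beta e^{\beta y}\mathrm dy$ over $[a-L/\beta,b]$. The resulting integrand in $t$ is

$$e^{\beta t}\int_{\beta(t-b)}^{\beta(t-a)+L}e^{-z}w(z)\,\mathrm dz .$$

It equals $\hat w(1)e^{\beta t}$ on $[a,b]$, vanishes outside $[a-L/\beta,b+L/\beta]$, and is at most $e^{\beta t}\int|w|$ everywhere. So the hypothesis of Lemma 7 holds with $R=\int|w|/|\hat w(1)|\ge1$, on every line.

Parametrize the line through $v$ and $u$ with $v$ at $0$ and $u$ at $1$. Put $R'=1+2Re^{2L}$. By Lemma 7,

$$D_F(u,v)=\int_0^1(1-t)\,\mathrm d\omega\le R'\,\omega[\tfrac12,1]\le2R'\int_0^1t\,\mathrm d\omega=2R'D_F(v,u).$$

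This contradicts $\kappa(F)=\infty$. $\square$

**Lemma 7.** *Let $\omega$ be a locally finite measure on $\mathbb R$ without atoms, and let $R,L\ge1$. Suppose that for all $a<b$ and $\beta>0$,*

$$\int_a^be^{\beta t}\mathrm d\omega\le R\Big(\int_{a-L/\beta}^ae^{\beta t}\mathrm d\omega+\int_b^{b+L/\beta}e^{\beta t}\mathrm d\omega\Big).$$

*Then $\omega[y-l,y]\le2Re^{2L}\,\omega[y,y+l]$ for all $y$ and all $l>0$.*

*Proof.* We show that a violation reproduces itself at geometrically smaller scales, which puts infinite mass in a bounded interval.

For a pair $(y,\beta)$ and $j\ge0$, define

$$Z_j=\Big[y-\frac{jL}\beta,\ y-\frac{(j-1)L}\beta\Big],\qquad a_j=\int_{Z_j}e^{\beta(t-y)}\mathrm d\omega,\qquad S_j=a_1+\dots+a_j .$$

The hypothesis gives $S_j\le R(a_0+a_{j+1})$. Fix an integer $K$ with $(1+\frac1{2R})^{K-1}>4R^2e^{L+1}$. Call $(y,\beta)$ *steep* if $S_{2K}>2Ra_0$. If the conclusion fails at $(y,l)$, then $(y,L/l)$ is steep.

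Let $(y,\beta)$ be steep. For $j\ge2K$ we have $a_{j+1}\ge S_j/(2R)$, and so $S_{j+1}\ge(1+\frac1{2R})S_j$. Therefore

$$a_{3K}>2Re^{L+1}S_{2K}.$$

Put $y'=y-2KL/\beta$ and $\beta'=\beta(1+\frac1{KL})\le2\beta$, and use primes for the quantities of the new pair. Since $Z_0'\subset Z_{2K}$,

$$a_0'\le e^{L+2KL}a_{2K}\le e^{L+2KL}S_{2K}.$$

Next, $Z_{3K}\subset Z_1'\cup\dots\cup Z_{2K}'$. On $Z_{3K}$ the new weight is at least $e^{2KL-1}$ times the old one. Hence

$$S_{2K}'\ge e^{2KL-1}a_{3K}>2Re^{L+2KL}S_{2K}.$$

So $(y',\beta')$ is steep, and $S'_{2K}\ge S_{2K}>0$.

Iterating gives adjacent intervals $[y_{i+1},y_i]$ whose lengths $2KL/\beta_i$ are summable. The weights on these intervals are at most $1$, so each has $\omega$-mass at least the initial $S_{2K}$. This contradicts local finiteness. $\square$

The next proposition controls the dimension. Its centres are a perturbed Fréchet embedding of the matrix in (2).

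**Proposition 8.** *Let $\kappa(F)=\infty$. A positive teacher with linearly independent $P_1,\dots,P_k$ is reproduced exactly with $k$ equally weighted copies of $F$.*

*Proof.* Assume $k\ge2$ and put $M_{ab}=\mathsf{KL}(P_a\|P_b)$. Choose $\lambda,\sigma>0$ with $\lambda M_{ab}\in[2\sigma,\frac12]$ for all $a\ne b$. For small $\eta>0$, choose $u\ne v$ with $D_F(v,u)\le\eta D_F(u,v)$, and set

$$f(t)=\frac{D_F(v+t(u-v),v)}{D_F(u,v)+D_F(v,u)},\qquad\hat F(z)=\sum_{j=1}^kf(z_j).$$

Then $f(0)=f'(0)=0$, $f'(1)=1$ and $f(1)\ge1-\eta$. By convexity, for $t\in[\sigma,1]$,

$$t-\eta\le f(t)\le t,\qquad1-\eta/\sigma\le f'(t)\le1.$$

**Centres.** Let $T$ be a $k\times k$ matrix with zero diagonal and other entries in $[\sigma,1]$. Call its rows $\mu_a$. For $a\ne b$, consider the terms of $D_{\hat F}(\mu_a,\mu_b)$. Coordinate $b$ contributes $f(T_{ab})$, coordinate $a$ contributes at most $\eta$, and every other coordinate contributes at most $\eta/\sigma$. Thus

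$$D_{\hat F}(\mu_a,\mu_b)=T_{ab}+E_{ab}(T),$$

where $E$ is continuous and $|E_{ab}|\le k\eta/\sigma$. When $k\eta\le\sigma^2$, the map $T\mapsto\lambda M-E(T)$ preserves the cube of such matrices. Brouwer's theorem gives a $T$ with $D_{\hat F}(\mu_a,\mu_b)=\lambda M_{ab}$.

**Embedding.** Let $\ell_b$ be the tangent plane of $\hat F$ at $\mu_b$. The gradients of these planes form a matrix whose entries are within $\eta/\sigma$ of those of the invertible matrix $\mathbf 1\mathbf 1^\top-\mathrm{Id}$. For small $\eta$, the map $(\ell_1,\dots,\ell_k)$ is therefore an affine bijection of $\mathbb R^k$.

By linear independence, there is $\zeta:\mathcal X\to\mathbb R$ such that, for all $a$,

$$\mathbb E_{P_a}\zeta=\hat F(\mu_a)-\lambda\,\mathbb E_{P_a}\log r(\cdot,a).$$

Define $g(x)$ by requiring $\ell_b(g(x))=\lambda\log r(x,b)+\zeta(x)$ for all $b$. Then

$$\ell_b(\mathbb E_{P_a}g)=\hat F(\mu_a)-\lambda M_{ab}=\ell_b(\mu_a)$$

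for all $a,b$, so $\mathbb E_{P_a}g=\mu_a$. With the generator $\hat F/\lambda$, the logits are $\log r(x,b)+\zeta(x)/\lambda$. Hence $\psi=\phi$. $\square$

### A.2 CONTROLLING THE CENTRES UNDER BOUNDED ASYMMETRY

Let $D=D_F$ have asymmetry at most $\kappa$. Put $p=1+1/\kappa$, $q=1+\kappa$ and $A=e\kappa q$. Fix a base point, which in (3) is $\bar g$, and translate it to $0$. Let $\Phi(v)=D(v,0)$. For $t>0$, let $\|\cdot\|_t$ be the norm with unit ball

$$\{v:\Phi(v)\le t\text{ and }\Phi(-v)\le t\}.$$

**Lemma 9.** *For all vectors $w,z,v$ and all $s\ge1$,*

$$s^pD(w+z,w)\le D(w+sz,w)\le s^qD(w+z,w),\tag{5}$$

$$\|v\|_t\le A\max\big\{(\Phi(v)/t)^{1/p},\ (\Phi(v)/t)^{1/q}\big\}.\tag{6}$$

*Moreover, $\|\cdot\|_t$ is uniformly convex, with a modulus depending only on $\kappa$.*

*Proof.* Let $\chi(s)=D(w+sz,w)$. Then $s\chi'(s)=\chi(s)+D(w,w+sz)$, which lies in $[p\chi(s),q\chi(s)]$. Integrating gives (5).

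The point $0$ lies between $-v/q$ and $v$. By convexity and (5),

$$\Phi(-v/q)\le D(-v/q,v)\le(1+1/q)^qD(0,v)\le e\kappa\,\Phi(v).$$

By convexity again, $\Phi(\pm v/A)\le\Phi(v)$. So $\Phi(v)\le t$ implies $\|v\|_t\le A$, and rescaling $v$ with (5) gives (6).

Now let $u,v$ lie in the unit ball with $\|u-v\|_t\ge\varepsilon$. Put $w=(u+v)/2$, $z=(u-v)/2$, $s=16A/\varepsilon$, and

$$J=\tfrac12\big(\Phi(u)+\Phi(v)\big)-\Phi(w)=\tfrac12\big(D(w+z,w)+D(w-z,w)\big).$$

By (5),

$$\Phi(w+sz)+\Phi(w-sz)\le2\Phi(w)+2s^qJ.\tag{7}$$

Suppose $J\le ts^{-q}$. Then the right side of (7) is at most $4t$, and (6) gives $\|w\pm sz\|_t\le4A$. This contradicts $\|2sz\|_t\ge16A$. Hence $\Phi(w)\le(1-s^{-q})t$. The same argument applies to $-w$, so (5) gives $\|w\|_t\le(1-s^{-q})^{1/q}$. $\square$

For a doubly stochastic matrix $P$, write $P_0f=Pf-\mathbb Ef$, with expectations taken under the uniform measure. The next proof uses the level-set splitting of Marcinkiewicz interpolation.

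**Proposition 10.** *There is an absolute constant $c_2$ such that the following holds. Let $0<\gamma\le1/4$ and $\delta=(\gamma/2\kappa)^{c_2\kappa}$. Suppose that*

$$\mathbb E\|P_0f\|_t^2\le\delta^2\,\mathbb E\|f\|_t^2\quad\text{for all }t>0\text{ and all }f.\tag{8}$$

*Then $\mathbb E\Phi(Pv)\le\gamma\,\mathbb E\Phi(v)$ for every function $v$ of mean zero.*

*Proof.* Let $\eta=(6A)^{-q}$ and $L=(12Aq/\gamma)^q$. For each $t$, split $v=v_1+v_2+v_3$ according to whether $\Phi(v)$ lies in $[0,\eta t]$, $(\eta t,Lt]$ or $(Lt,\infty)$. By (6), pointwise,

$$\|v_1\|_t\le\tfrac16,\qquad\|v_2\|_t\le AL,\qquad\|v_3\|_t\le A(\Phi(v)/t)^{1/p}.$$

In particular, $\|P_0v_1\|_t\le1/3$ everywhere.

If $\Phi(Pv)>t$, then $\|P_0v\|_t>1$, so $\|P_0v_2\|_t$ or $\|P_0v_3\|_t$ exceeds $1/3$. We bound the first event by Chebyshev's inequality and (8). We bound the second by Markov's inequality and $\mathbb E\|P_0v_3\|_t\le2\mathbb E\|v_3\|_t$. This gives

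$$\mathbb P(\Phi(Pv)>t)\le9\delta^2A^2L^2\,\mathbb P(\Phi(v)>\eta t)+6A\,\mathbb E\big[(\Phi(v)/t)^{1/p}\mathbf 1_{\Phi(v)>Lt}\big].$$

Integrating over $t>0$ and using $1-1/p=1/q$, we obtain

$$\mathbb E\Phi(Pv)\le\big(9\delta^2A^2L^2/\eta+6AqL^{-1/q}\big)\,\mathbb E\Phi(v).$$

The second term in parentheses equals $\gamma/2$. Since $A\le6\kappa^2$ and $q\le2\kappa$, the first is at most $\gamma/2$ when $c_2$ is large enough. $\square$

### A.3 PROOFS OF THE QUANTITATIVE RESULTS

*Proof of Theorem 3.* We may assume that $k$ is large.

**Lower bound.** Use the teacher from Theorem 1 with $h=\lceil\log k\rceil$ and $\gamma=4/h$. Fact B1 gives (3) directly. Then $G=O(1)$ by (4), while $I\ge\log k-\log\log k-O(1)$.

**Upper bound.** Fix a teacher and put

$$\Lambda=\log k-I=\mathbb E\log(k\pi_C)+\mathbb E\log\frac1{\phi(X;C)}.$$

Both terms on the right are nonnegative. If $\Lambda\ge\log\log k$, a constant embedding suffices, so assume otherwise.

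Call $(x,c)$ *good* if $\pi_c\le k^{-1/2}$ and $\phi(x;c)\ge k^{-1/4}$. The negative part of $\log(k\pi_C)$ has mean at most $1$. By Markov's inequality, $(X,C)$ is good except with probability $\varepsilon=O(\log\log k/\log k)$.

Define $z(x)\in\mathbb R^k$ by $z(x)_c=\sqrt{\phi(x;c)}$ for good pairs and $z(x)_c=0$ otherwise. Let $\bar z_c=\mathbb E_{P_c}z$, and take $g=\sqrt\beta\,z$ with $\beta=\frac18\log k$. Then

$$G=\beta\,\mathbb E\|\bar z_C\|^2-\mathbb E\log\sum_c\pi_c\exp\big(2\beta\langle z(X),\bar z_c\rangle-\beta\|\bar z_c\|^2\big).$$

The inner products lie in $[0,1]$, where $e^{2\beta y}\le1+k^{1/4}y$. Also, $z(x)_c\le k^{1/8}\phi(x;c)\mathbf 1_{\pi_c\le k^{-1/2}}$, which gives $\|\mathbb Ez\|^2\le k^{-1/4}$. By Jensen's inequality, the expected logarithm is at most $\log(1+k^{1/4}\|\mathbb Ez\|^2)\le\log2$.

For the first term, keep only coordinate $C$ and apply Jensen's inequality twice:

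$$\mathbb E\|\bar z_C\|^2\ge\big(\mathbb Ez(X)_C\big)^2\ge(e^{-\Lambda/2}-\varepsilon)^2\ge e^{-\Lambda}/4 .$$

The last step uses $e^{-\Lambda/2}\ge(\log k)^{-1/2}$. With $y=e^{-\Lambda}\log k$, we conclude that

$$\Delta\le\log k-\log\log k+(\log y-y/32)+\log2.$$

The term in parentheses is bounded above. $\square$

*Proof of Theorem 4.* **Asymmetry.** The function $F''$ is proportional to $|t|^{\alpha-1}$. We claim that either half of an interval of length $l$ carries at least a fraction $\alpha/8$ of its mass under this density. If the interval is at distance at least $l$ from $0$, the density varies on it by a factor of at most $2$. Otherwise the interval lies in $[-2l,2l]$, so its mass is at most $2(2l)^\alpha/\alpha$, and each half has mass at least $(2l)^\alpha/4$.

Applying the claim to the interval between $u$ and $v$ gives $D_F(u,v)\ge\frac\alpha{16}(D_F(u,v)+D_F(v,u))$.

**Error.** Call $x$ *good* if $\max_cr(x,c)\le k^2$. Since $\mathbb Er(X,c)=1$ for each $c$, we have $\mathbb P(X\text{ is bad})\le1/k$. Take

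$$\hat F(z)=\sum_y\frac{\nu_y|z_y|^{1+\alpha}}{\alpha(1+\alpha)},\qquad g(x)=\mathbf 1_{x\text{ good}}\,e_x/\nu_x .$$

Put $s=(r^\alpha-1)/\alpha$. Up to functions of $x$, the logits are $s(x,c)-b_c$ at good $x$ and $-b_c$ at bad $x$, where

$$0\le b_c=\frac{\mathbb E[r(X,c)^{1+\alpha}\mathbf 1_{X\text{ good}}]}{1+\alpha}\le k^{2\alpha}\le e^2.$$

At good $x$,

$$\log r\le s\le\log(1+r)+8\alpha\log^2k,$$

because $e^y-1\le y+2y^2$ on $[0,2]$. So the KL error at $x$ is at most $e^2+\log2+8\alpha\log^2k$.

At bad $x$, we have $\psi(x;c)\ge e^{-e^2}\pi_c$. Put $p_c=\mathbb P(X\text{ bad},C=c)\le\pi_c$. The bad examples contribute at most $e^2+\sum_cp_c\log(1/p_c)$. This is $O(1)$, since $\sum_cp_c\le1/k$. $\square$

*Proof of Theorem 5.* Tied students are free students, so only one inequality needs proof.

**A generator for one teacher.** Fix $g:\mathcal X\to\mathbb R^d$ and choose affine functions $\ell_c$ that minimize the error of the free student. The minimum exists because the teacher is positive, which makes the error coercive in the logits modulo functions of $x$. Stationarity says that $Q_c(x)=\nu_x\psi(x;c)/\pi_c$ is a probability distribution under which $g$ has mean $\mu_c$. Therefore

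$$\ell_c(\mu_c)-\ell_b(\mu_c)=\mathsf{KL}(Q_c\|Q_b)\ge0.$$

If equality holds, then $\ell_b=\ell_c$ on $g(\mathcal X)$, and we take these two functions to be identical. It follows that $F_\infty=\max_c\ell_c$ agrees with $\ell_c$ near $\mu_c$. By Fact B5, if generators converge pointwise to $F_\infty$, their tied students with embedding $g$ converge to $\psi$.

**One generator for all teachers.** We place a dense family of generators at successive scales, much as O'Neil (1995) does for measures. List the functions $n^{-1}\log\sum_ie^{n\ell_i}$, where $n\in\mathbb N$ and the $\ell_i$ are finitely many affine functions with rational coefficients. Repeat each infinitely often and subtract its value at $0$. Call the resulting sequence $F_1,F_2,\dots$. These functions are smooth, convex and Lipschitz. Up to a constant, every $F_\infty$ is the pointwise limit of a subsequence.

Choose $\eta_j>0$ with $\sum_{i>j}\eta_i\operatorname{Lip}(F_i)\le\eta_j/j$, and set

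$$F_*(u)=\|u\|^2+\sum_i\eta_i\lambda_iF_i(u/\lambda_i).$$

The scales $\lambda_j>0$ are chosen inductively. Let $R_j$ be $\|u\|^2$ plus the terms with $i<j$. Since $R_j$ is differentiable at $0$ and vanishes there, we can choose $\lambda_j$ so that

$$|R_j(\lambda_ju)-\lambda_j\langle\nabla R_j(0),u\rangle|\le\eta_j\lambda_j/j\qquad\text{for }\|u\|\le j.$$

The series of gradients converges uniformly, so $F_*$ is a generator. On $\|u\|\le j$, the function $F_*(\lambda_ju)/(\eta_j\lambda_j)$ differs from $F_j(u)$ by a linear function plus an error of at most $(1+\|u\|)/j$. Along a suitable subsequence, the tied students with generator $F_*/(\eta_j\lambda_j)$ and embedding $\lambda_jg$ therefore converge to $\psi$. Taking the infimum over $g$ completes the proof. $\square$

## B AUXILIARY RESULTS

**Fact B1** (Marcus et al., 2018). For all $n\ge2$ and $h\ge3$, there is an $h$-regular bipartite Ramanujan multigraph with $n$ vertices on each side. Its biadjacency matrix divided by $h$ is a doubly stochastic matrix $P$ with $\|P_0\|_{2\to2}\le2/\sqrt h$.

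**Fact B2** (John's theorem). Every norm on $\mathbb R^m$ lies between some Euclidean norm and $\sqrt m$ times that norm.

**Fact B3** (Day, 1941). An $\ell_2$-sum of Banach spaces with a common modulus of convexity is uniformly convex, with a modulus depending only on the common one.

**Fact B4** (Mendel & Naor, 2014). There is a sequence of $3$-regular graphs, with sizes tending to infinity, that has the following property. For every uniformly convex Banach space there is $\Gamma<\infty$ such that every function $f$ from the vertices of any of these graphs to that space satisfies

$$\mathbb E_{x,y\text{ independent}}\|f(x)-f(y)\|^2\le\Gamma\;\mathbb E_{(x,y)\text{ an edge}}\|f(x)-f(y)\|^2 .$$

**Fact B5** (Rockafellar, 1970, Theorem 25.7). If differentiable convex functions on an open convex set converge pointwise to a differentiable convex function, then their gradients converge pointwise to its gradient.
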